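# Φ-REGRET AT THE OPTIMAL RATIO FOR ONLINE SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent result in Online Submodular Maximization (OSM) gives sublinear Φ-regret against certain monotone affine and quadratic transformations. It assumes a cardinality constraint, and its approximation ratio is strictly below $1-1/e$. We attain the optimal ratio $1-1/e$ in polynomial time, on every matroid, against all polynomial transformations of any fixed degree. When the coordinates of the transformations are Boolean functions, as in the earlier result, the regret on $n$ items over $T$ rounds is $O(\sqrt{nT\log n})$, and the degree affects only the constant. At every constant ratio below $1-1/e$ it is $O(n\log n)$ for all $T$, which we show is tight in the worst case. We also obtain the ratio $1-1/e$ under bandit feedback.

## 1 INTRODUCTION

Many repeated decisions, such as placing sensors or assembling recommendations, amount to choosing a set whose value has diminishing returns. In OSM, a learner chooses a feasible set $S_t\subseteq[n]$ of size at most $k$ in each of $T$ rounds. It then earns $f_t(S_t)$ for a monotone submodular function $f_t$ that it has not seen.

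Static regret compares the learner with one fixed set. A more demanding test rewrites each decision by a rule $\phi$ from a class $\Phi$, and measures the $(\alpha,\Phi)$-*regret*

$$\mathcal R^\Phi_\alpha:=\alpha\sup_{\phi\in\Phi}\sum_{t=1}^T f_t(\phi(S_t))-\sum_{t=1}^T f_t(S_t).\tag{1}$$

Anonymous (2026) brought this notion to OSM. Their Theorem 6.3 treats cardinality constraints and classes $\Phi_\ell$ of degree $\ell\in\{1,2\}$, whose members must be monotone and must change total mass affinely. It holds at the ratio

$$\beta_k(1-1/e),\qquad \beta_k=1-e^{-k}k^k/k!,$$

which is about $0.40$ for $k=1$ and $0.46$ for $k=2$. For rewards in $[0,1]$, its bound is a surrogate regret plus a term of order $\sqrt{n^{\ell+1}T}$. Higher degrees, matroids and bandit feedback are left open there.

In this paper, we improve both the ratio and the rate, and we give all three extensions. For every matroid and every fixed degree, with no monotonicity or mass condition, we obtain in polynomial time

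i) regret $O(\sqrt{nT\log n})$ at the optimal ratio $1-1/e$; and

ii) regret $O(n\log n/\varepsilon)$, for every horizon, at the ratio $(1-\varepsilon)(1-1/e)$.

In particular, at the ratio of the earlier theorem the regret is $O(\sqrt k\,n\log n)$ and does not grow with $T$. Our algorithm predicts each coordinate of the transformation separately and plays a state of a random walk driven by those predictions.

## 2 Related Work and Techniques

**Φ-Regret in Convex and Non-Concave Games.** Gordon et al. (2008) reduce Φ-regret to learning over $\Phi$ and computing fixed points. For linear rewards, efficient algorithms now cover low-degree and other polynomial-dimensional classes (Zhang et al., 2024; 2025; Anagnostides et al., 2026a), as well as kernel classes (Farina & Perdomo, 2026). Anagnostides et al. (2026b) cover concave rewards. These guarantees scale with a feature dimension or a kernel norm, and they do not address submodular rewards.

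Cai et al. (2024) handle arbitrary bounded rewards and finite classes, but their algorithm enumerates $\Phi$. Already $\Phi_1$ has at least $n!$ members. From Cai et al. (2024) and Zhang et al. (2024) we take the idea of replacing a fixed point by a random iterate. The latter work also exploits the structure of low-degree Boolean functions.

**Online Submodular Maximization (OSM).** For static regret on matroids, Harvey et al. (2020) obtain the rate $O(\sqrt{kT\log(n/k)})$ through first-order bounds. Under bandit feedback, Wan & Zhang (2026) obtain $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ on matroids, and Nikolaou & Terzi (2026) obtain $O(k\sqrt{nT\log(n/k)})$ for cardinality constraints. To our knowledge, Anonymous (2026) is the only earlier study of Φ-regret for OSM.

We use the potential of Filmus & Ward (2014), in the integral form of Zhang et al. (2022). Our fractional exchanges and leave-one-out marginals are adapted from Wan & Zhang (2026). Our bandit result for cardinality constraints uses the sampling scheme of Nikolaou & Terzi (2026), including their way of paying for exploration.

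**Techniques.** Two ingredients produce the improvement. The first is an exchange walk whose fractional target changes with its state. It yields one linear upper bound on $f_t$ that serves every transformation, so no rounding loss or monotonicity condition arises. The second is a predictor that keeps separate weights for each output coordinate and couples them through matroid prices. It competes with exponentially many transformations without describing which of them are feasible.

The predictor builds on projected multiplicative weights (Koolen et al., 2010) and the product update of Cesa-Bianchi et al. (2007). For real polynomials we adapt the Online Newton Step (Hazan et al., 2007), with projections that depend on the current input as in Luo et al. (2016).

## 3 Preliminaries and Background

**Notation.** Sets and their indicator vectors are used interchangeably. We write $S+j$ and $S-i$ for insertion and deletion, with $S-\bot=S$ for a null symbol $\bot$. We put $f(j\mid S)=f(S+j)-f(S)$ and $\alpha_\star=1-1/e$.

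### 3.1 Matroids

Let $\mathcal X$ be the independent sets of a loopless matroid of rank $k$ on $n\ge2$ items. Its polytope is

$$\mathcal Y=\operatorname{conv}(\mathcal X)=\{y\ge0:\ y(A)\le\operatorname{rk}(A)\text{ for all }A\subseteq[n]\}.$$

Running time counts arithmetic operations, random draws and oracle calls. Given an independence oracle, two standard tasks take polynomial time:

- writing $y\in\mathcal Y$ as a convex combination of independent sets (Schrijver, 2003, Corollary 40.4a);
- minimizing a separable strictly convex quadratic over $\mathcal Y$ (Fujishige, 1980; Groenevelt, 1991).

### 3.2 Online Submodular Maximization

Each $f_t:2^{[n]}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f_t(\emptyset)=0$ and $f_t\le1$ on $\mathcal X$. A bound $M$ in place of $1$ multiplies all regrets by $M$. The function $f_t$ may depend on earlier rounds, but not on the learner's randomness in round $t$. We write $\mathbb E_t$ for expectation given the earlier rounds and $f_t$.

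For $u\in\mathcal Y$, let $f_t(u)$ be the largest value of $\mathbb E f_t(U)$ over random sets $U\in\mathcal X$ with mean $u$. This extends (1) to fractional transformations, crediting each with its best feasible rounding.

## 4 Richer Regret Notions for Online Submodular Maximization

### 4.1 Predicate Transformations

Let $\mathcal H$ be a finite list of efficiently computable predicates $h:\mathcal X\to\{0,1\}$. Define $\Phi(\mathcal H)$ as the class of all maps $\phi:\mathcal X\to\mathcal X$ whose coordinates $\phi_1,\dots,\phi_n$ belong to $\mathcal H$.

**Boolean Transformations.** For $\ell\ge1$, let $\mathcal H_\ell$ list the functions $\{0,1\}^n\to\{0,1\}$ of real degree at most $\ell$. Put $\Phi^{\rm bool}_\ell=\Phi(\mathcal H_\ell)$.

The maps in the class $\Phi_\ell$ of Anonymous (2026) have degree at most $\ell$, are Boolean on the cube and preserve feasibility. Hence $\Phi_\ell\subseteq\Phi^{\rm bool}_\ell$. The larger class also has non-monotone members. Two examples are "play $A$ if item $c$ was chosen, and $B$ otherwise" (degree one) and "swap $a$ and $b$ if $c$ was chosen" (degree two).

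### 4.2 Polynomial Transformations

Let $\Phi^{\rm poly}_\ell$ contain every map $\mathcal X\to\mathcal Y$ whose coordinates are real polynomials of degree at most $\ell$. Nothing is required outside $\mathcal X$. This class contains $\Phi^{\rm bool}_\ell$ and the fractional class $\widetilde\Phi_\ell$ of Anonymous (2026).

## 5 Description of Transformation Sets

Let $p\le(n+1)^\ell$ be the number of independent sets of size at most $\ell$. Let $\mathbf z(S)\in\{0,1\}^p$ indicate which of them are contained in $S$. Our algorithms need only the following facts.

**Lemma 5.1.**

*(a) We have $\log|\mathcal H_\ell|=O(\ell4^\ell\log n)$, and $\mathcal H_\ell$ can be listed in time $n^{O(\ell4^\ell)}$.*

*(b) Every $\phi\in\Phi^{\rm poly}_\ell$ has the form $\phi_j(S)=\langle\theta_j^*,\mathbf z(S)\rangle$ with $\|\theta^*_j\|_2^2\le p^3$.*

*(c) Under a cardinality constraint with $k\ge2\ell$, every degree-$\ell$ polynomial map $\mathcal X\to\mathcal X$ belongs to $\Phi^{\rm bool}_\ell$.*

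See Appendix A for the proof.

## 6 Efficient Algorithms for Transformations of Any Fixed Degree

In round $t$, the learner holds a map $y_t(\cdot):\mathcal X\to\mathcal Y$. Section 6.1 turns any such map into an action and a linear reward. Section 6.2 learns the map from these rewards, and Section 6.3 combines the two parts.

### 6.1 Exchange Walks and Linear Certificates

Inserting an item may require removing a partner. The next lemma chooses partners so that no item is removed too often.

**Lemma 6.1.** *Given $S\in\mathcal X$ and $y\in\mathcal Y$, one can compute in polynomial time distributions $\kappa_1,\dots,\kappa_n$ on $S\cup\{\bot\}$ such that:*

*(a) if $\kappa_j(i)>0$, then $j\notin S-i$ and $S-i+j\in\mathcal X$;*

*(b) $\sum_j y_j\kappa_j(i)\le1$ for every $i\in S$.*

**The walk.** Fix a map $y(\cdot):\mathcal X\to\mathcal Y$. At state $S$, apply Lemma 6.1 to $(S,y(S))$. Select item $j$ with probability $y_j(S)/k$, draw $i\sim\kappa_j$, and move to $S-i+j$. With the remaining probability, stay at $S$. Start at $\emptyset$ and stop after a uniformly random number of steps in $\{0,\dots,k^2T-1\}$.

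**The certificate.** At the final state $S$, draw $\zeta\in[0,1]$ with density $e^{\zeta-1}/\alpha_\star$. Form $R$ by keeping each item of $S$ independently with probability $\zeta$. Independently draw $i_j\sim\kappa_j$ for each $j$. For a reward $f$, set

$$R^j=R-i_j,\qquad m_j=f(R^j+j)-f(R^j).\tag{2}$$

Both sets queried in (2) are feasible, so $m\in[0,1]^n$.

**Lemma 6.2.** *For every map $y(\cdot)$ and reward $f$, every outcome of this procedure satisfies*

$$f(u)\le f(R)+\langle m,u\rangle\qquad\forall u\in\mathcal Y.\tag{3}$$

*Moreover,*

$$\alpha_\star\,\mathbb E\big[f(R)+\langle m,y(S)\rangle\big]\le\mathbb E f(S)+1/T.\tag{4}$$

Both lemmas are proved in Appendix B. No mixing assumption is needed.

### 6.2 Online Prediction of Transformations

A *predictor* with parameter $\eta\in(0,1]$ supplies $y_t(\cdot)$ and then receives a pair $(S_t,m_t)$. It has *cost* $\Gamma$ for $\Phi$ if, for all $\eta$, all sequences in $\mathcal X\times[0,1]^n$ and all $\phi\in\Phi$,

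$$\sum_t\langle m_t,\phi(S_t)\rangle\le(1+2\eta)\sum_t\langle m_t,y_t(S_t)\rangle+\frac{2\Gamma}{\eta}.\tag{5}$$

**Water-filling predictor.** For each item $j$, keep a distribution $w_j$ on $\mathcal H$, initially equal to a positive prior $\pi$. To evaluate $y(S)$, first compute

$$q_j=\sum_h w_j(h)h(S).$$

The vector $q$ may lie outside $\mathcal Y$. Raise a level $c$ from $0$ to $1$, keeping $y_j=cq_j$ for unfrozen items. Freeze an item as soon as it belongs to a *tight* set, meaning a set $A$ with $y(A)=\operatorname{rk}(A)$. Let $c_j$ be the freezing level of $j$, or $1$ if it never freezes. Output $y_j=c_jq_j$.

On receiving $(S,m)$, use the levels computed at $S$ and update

$$w_j(h)\ \propto\ w_j(h)\,\big(c_j(1+\eta m_j)\big)^{h(S)}.\tag{6}$$

The factor $c_j$ charges a predicate for requesting an item whose capacity is exhausted.

**Lemma 6.3.** *Suppose that $\sum_j\log(1/\pi(\phi_j))\le\Gamma$ for all $\phi\in\Phi(\mathcal H)$. Then the water-filling predictor has cost $\Gamma$ for $\Phi(\mathcal H)$. In particular, the uniform prior gives cost $n\log|\mathcal H|$. Evaluations and updates take time $\operatorname{poly}(n,|\mathcal H|)$.*

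**Lemma 6.4.** *There is a predictor for $\Phi^{\rm poly}_\ell$ with cost $n+np\log(1+p^3T)$. Evaluations and updates take time $\operatorname{poly}(n,p)$.*

Appendix C contains both proofs.

### 6.3 Φ-Regret at the Optimal Ratio

> **Algorithm 1: Predict-and-Exchange**
>
> **Input:** horizon $T$; a predictor with parameter $\eta$.
>
> For $t=1,\dots,T$:
> 1. Run the walk for $y_t(\cdot)$ and play its final state $S_t$.
> 2. Draw the certificate $(R_t,m_t)$ for $f_t$.
> 3. If $\langle m_t,y_t(S_t)\rangle\le1$, give $(S_t,m_t)$ to the predictor. Otherwise give it $(S_t,0)$.

**Theorem 6.5.** *Suppose the predictor has cost $\Gamma$ for $\Phi$. Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\Lambda=1+\Gamma+\log(1/\delta)$. On every matroid, Algorithm 1 with $\eta=\varepsilon/6$ satisfies, with probability at least $1-\delta$,*

$$\mathcal R^\Phi_{(1-\varepsilon)(1-1/e)}\le 12\Lambda/\varepsilon.$$

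*For $\varepsilon=\min\{1,\sqrt{12\Lambda/T}\}$, it satisfies with the same probability*

$$\mathcal R^\Phi_{1-1/e}\le7\sqrt{\Lambda T}.$$

*For every fixed $\ell$, these bounds hold with*

$$\Gamma=O(\ell4^\ell\,n\log n)\ \text{ for }\Phi^{\rm bool}_\ell,\qquad \Gamma=O_\ell\big(n^{\ell+1}\log(nT)\big)\ \text{ for }\Phi^{\rm poly}_\ell.$$

*In both cases a round takes $\operatorname{poly}(n,T)$ time and $2n$ value queries, all to feasible sets.*

We prove the theorem in Appendix D.

For the classes of Anonymous (2026), the ratio rises from $\beta_k(1-1/e)$ to $1-1/e$. The terms $n\sqrt T$ for $\Phi_1$ and $n^{3/2}\sqrt T$ for $\Phi_2$ both fall to $\sqrt{nT\log n}$. Taking instead $\varepsilon=1-\beta_k\ge1/(e\sqrt k)$ gives the earlier ratio with regret $O(\sqrt k\,(n\log n+\log(1/\delta)))$.

**Remark.** For the two constant predicates, the prior $\pi(1)=k/(n+k)$ has cost $k\log(1+n/k)+k$. The theorem therefore also contains the static rate of Harvey et al. (2020).

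### 6.4 Bandit Feedback

Since (2) involves only feasible sets, the learner can estimate the certificate from its own rewards.

**Theorem 6.6.** *Let $\Phi=\Phi(\mathcal H)$, let $\Gamma$ be as in Lemma 6.3, and put $\Lambda=1+\Gamma+\log(1/\delta)$. Suppose the learner observes only $f_t(S_t)$. In time $\operatorname{poly}(n,|\mathcal H|,T)$ it can ensure, with probability at least $1-\delta$,*

$$\mathcal R^\Phi_{1-1/e}=\begin{cases}O\big(k\sqrt{n\Lambda T}\big)&\text{under a cardinality constraint,}\\ O\big((nk\Lambda)^{1/3}T^{2/3}\big)&\text{on every matroid.}\end{cases}$$

The proof appears in Appendix E. In the setting of Anonymous (2026), one observed value per round thus suffices for regret $O(kn\sqrt{T\log n})$ at the optimal ratio. For constant maps, the second bound recovers the rate of Wan & Zhang (2026). The first is then a factor $\sqrt k$ above the static bound of Nikolaou & Terzi (2026).

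## 7 Lower Bounds

The ratio $1-1/e$ cannot be raised by a constant, uniformly in $k$, with polynomially many queries and regret $\operatorname{poly}(n)T^{1-\Omega(1)}$. Presenting one function in every round would contradict the offline value-query lower bound (Nemhauser & Wolsey, 1978; Vondrák, 2013).

The quantity $n\log n$ is also necessary, whatever the running time.

**Theorem 7.1.** *For each $\alpha\in(0,1]$ there are $c,C>0$ with the following property. If $n\ge Ck$ and $T\ge n\log n$, then against every learner some adversary forces:*

*(a) $\mathbb E\,\mathcal R^\Phi_\alpha\ge c\,n\log n/\log(2k)$ under the constraint $|S|\le k$, where $\Phi$ consists of the constant maps and the permutations;*

*(b) $\mathbb E\,\mathcal R^{\Phi}_\alpha\ge c\,n\log(n/k)$ on the partition matroid with $k$ equal parts of capacity one, where $\Phi=\Phi^{\rm bool}_1$.*

The proof, in Appendix F, borrows from Blum & Mansour (2007) the device of retiring frequently used actions. The class in (a) is contained in $\Phi_1$.

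Consequently, for fixed $\ell$ and constant $0<\alpha<1-1/e$, the minimax expected regret against $\Phi^{\rm bool}_\ell$ is $\Theta(n\log n)$ once $T\ge n\log n$. This holds for constant budgets $k$, and for the partition matroids above whenever $k\le n^{1-\Omega(1)}$. Taking $T=\lceil n\log n\rceil$ also shows that no bound $o(\sqrt{n\log n})\sqrt T$ can hold for all horizons.

## 8 Conclusions

Competing with low-degree transformations costs nothing in the approximation ratio of OSM. For Boolean transformations, every fixed degree has the same worst-case dependence on $n$ as constants and permutations alone.

**Limitations and Future Directions.** We do not prove that $\sqrt T$ growth is necessary at the ratio $1-1/e$. Under cardinality constraints, our bounds at constant smaller ratios differ by a factor of order $\log(2k)$. The exponent in the running time grows with $\ell$, and the bandit theorem covers only predicate classes.

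## A Low-Degree Transformations

*Proof of Lemma 5.1.* All polynomials may be taken multilinear. By Möbius inversion, the coefficient of $\prod_{i\in A}x_i$ in $h$ is

$$\sum_{B\subseteq A}(-1)^{|A\setminus B|}h(B).\tag{7}$$

(a) We use the standard granularity argument (O'Donnell, 2014). For $h\in\mathcal H_\ell$, the coefficients (7) are integers. Substituting $x_i=(1-s_i)/2$ with $s_i=\pm1$ gives

$$1-2h=2^{1-\ell}\sum_{|A|\le\ell}a_A\prod_{i\in A}s_i,\qquad a_A\in\mathbb Z.$$

By Parseval's identity, $\sum|a_A|\le\sum a_A^2=4^{\ell-1}$. The sum thus consists of at most $4^{\ell-1}$ signed monomials, counted with repetition. There are at most $(2(n+1)^\ell+1)^{4^{\ell-1}}$ such expressions. To list $\mathcal H_\ell$, keep those for which the square of the right side reduces to $1$ modulo $s_i^2=1$.

(b) Monomials on dependent sets vanish on $\mathcal X$ and can be dropped. If $A$ is independent and $|A|\le\ell$, all values in (7) lie in $[0,1]$. The coefficient then has magnitude at most $2^{|A|}\le p$, and there are $p$ coefficients.

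(c) For a coordinate $h$, the multilinear reduction of $h^2-h$ has degree at most $2\ell$. It vanishes on all sets of size at most $2\ell$, so it is zero by (7). Hence $h$ is Boolean on the cube. □

## B Exchange Walks

### B.1 Proof of Lemma 6.1

First fix an independent set $I$. We construct a map $\sigma_I:I\to S\cup\{\bot\}$. Put $\sigma_I(j)=j$ on $I\cap S$. Put $\sigma_I(j)=\bot$ if $j\notin S$ and $S+j$ is independent.

For each remaining $j$, let $N(j)$ be the items of $S\setminus I$ in the unique circuit of $S+j$. If $J$ is a set of remaining items, the independent set $J\cup(I\cap S)$ is spanned by $N(J)\cup(I\cap S)$. Hence $|J|\le|N(J)|$. Hall's theorem gives distinct partners $\sigma_I(j)\in N(j)$, which bipartite matching finds. Every pair $(\sigma_I(j),j)$ satisfies (a), and each item of $S$ is a partner at most once.

Now write $y=\sum_I\mu_I\mathbf 1_I$ as a convex combination. If $y_j>0$, define $\kappa_j$ by drawing $I\ni j$ with probability $\mu_I/y_j$ and returning $\sigma_I(j)$. If $y_j=0$, return $\sigma_{\{j\}}(j)$. For $i\in S$,

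$$\sum_jy_j\kappa_j(i)=\sum_I\mu_I|\sigma_I^{-1}(i)|\le1.\qquad\square$$

### B.2 Proof of Lemma 6.2

Since $R^j\subseteq R$, we have $m_j\ge f(j\mid R)$. This is submodularity when $j\notin R$ and monotonicity when $j\in R$. Thus every set $U$ satisfies

$$f(U)\le f(R\cup U)\le f(R)+\sum_{j\in U}m_j.$$

Averaging over $U$ proves (3).

For (4), let $B_\zeta$ keep each item of a set $B$ independently with probability $\zeta$, and define

$$\Psi(B)=\int_0^1\frac{e^{\zeta-1}}{\zeta}\,\mathbb Ef(B_\zeta)\,d\zeta.$$

For $j\notin B$,

$$\Psi(j\mid B)=\int_0^1e^{\zeta-1}\,\mathbb Ef(j\mid B_\zeta)\,d\zeta\in[0,1].\tag{8}$$

In particular, $\Psi(\emptyset)=0$ and $\Psi\le k$ on $\mathcal X$.

Fix a state $S$, and write $y=y(S)$ and $g(\zeta)=\mathbb Ef(S_\zeta)$. Then $g'(\zeta)=\sum_{i\in S}\mathbb Ef(i\mid(S-i)_\zeta)$, so

$$\alpha_\star\mathbb E[f(R)\mid S]+\sum_{i\in S}\Psi(i\mid S-i)=\int_0^1e^{\zeta-1}(g+g')\,d\zeta=f(S).\tag{9}$$

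Given $\zeta$ and $i_j=i$, the set $R^j$ has the law of $(S-i)_\zeta$. By (8),

$$\alpha_\star\mathbb E[m_j\mid S]=\sum_i\kappa_j(i)\Psi(j\mid S-i).$$

Let $\Delta(S)$ be the expected change of $\Psi$ in one step from $S$. A move to $S-i+j$ changes $\Psi$ by $\Psi(j\mid S-i)-\Psi(i\mid S-i)$, where the second term is absent if $i=\bot$. Lemma 6.1(b) therefore gives

$$k\Delta(S)\ge\alpha_\star\mathbb E[\langle m,y\rangle\mid S]-\sum_{i\in S}\Psi(i\mid S-i).$$

Together with (9), this yields

$$\alpha_\star\mathbb E[f(R)+\langle m,y\rangle\mid S]\le f(S)+k\Delta(S).$$

Finally, let $X_0,X_1,\dots$ be the walk and $L=k^2T$. For the randomly stopped state $S$, the drift telescopes:

$$\mathbb E\Delta(S)=\frac{\mathbb E\Psi(X_L)-\Psi(X_0)}{L}\le\frac1{kT}.$$

This proves (4). □

## C Predictors

### C.1 Proof of Lemma 6.3

**Prices.** Water-filling stays in $\mathcal Y$, since all members of a set freeze when it becomes tight. The matroid has no loops and $q\le\mathbf 1$, so $c_j\ge1/n$.

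For $c<1$, the set $A_c=\{j:c_j\le c\}$ is a union of tight sets. It is itself tight by submodularity of the rank. Put $\lambda_j=-\log c_j$. For every $u\in\mathcal Y$,

$$\langle\lambda,y-u\rangle=\int_0^1\big(y(A_c)-u(A_c)\big)\frac{dc}{c}\ge0.\tag{10}$$

The same integral without the factor $1/c$ gives $\sum_j(1-c_j)(y_j-u_j)\ge0$. This is the optimality condition for minimizing $\sum_{j:q_j>0}(y_j-q_j)^2/q_j$ over the points of $\mathcal Y$ supported on $\{j:q_j>0\}$. Hence $y$ and the levels $c_j=y_j/q_j$ are computable in polynomial time. If $q_j=0$, the level does not enter (6).

**Potential.** We allow signed vectors $m$ with $1+\eta m_j>0$, which Appendix E will need. The normalizer in (6) is $Z_j=1-q_j+y_j(1+\eta m_j)$. Since $q_j-y_j=y_j(e^{\lambda_j}-1)\ge\lambda_jy_j$,

$$\log Z_j\le Z_j-1\le\eta m_jy_j-\lambda_jy_j.$$

Fix $\phi\in\Phi(\mathcal H)$ and let $u=\phi(S)\in\mathcal X$. One update changes $\sum_j\log w_j(\phi_j)$ by at least

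$$\sum_ju_j\log(1+\eta m_j)-\eta\langle m,y\rangle+\langle\lambda,y-u\rangle.$$

The last term is nonnegative by (10). The potential starts at $-\Gamma$ or above and is never positive. Therefore

$$\sum_t\sum_j\phi_j(S_t)\log(1+\eta m_{tj})\le\Gamma+\eta\sum_t\langle m_t,y_t(S_t)\rangle.\tag{11}$$

For $x\in[0,1]$ we have $\log(1+\eta x)\ge\eta x/(1+\eta)$. Substituting this into (11) proves (5). □

### C.2 Proof of Lemma 6.4

For each $j$, keep a vector $\theta_j$ and a matrix $Q_j$, initially $0$ and $p^{-3}I$. Given $S$, put $\mathbf z=\mathbf z(S)\neq0$, $q_j=\langle\theta_j,\mathbf z\rangle$ and $s_j=\mathbf z^\top Q_j^{-1}\mathbf z$. Output

$$y(S)=\arg\min_{y\in\mathcal Y}\sum_j(y_j-q_j)^2/s_j.$$

On receiving $(S,m)$, let $y=y(S)$ and replace $(\theta_j,Q_j)$ by $(\theta_j',Q_j')$, where

$$\tilde\theta_j=\theta_j+\frac{y_j-q_j}{s_j}Q_j^{-1}\mathbf z,\qquad Q_j'=Q_j+\eta^2m_j^2\mathbf z\mathbf z^\top,\qquad\theta_j'=\tilde\theta_j+\eta m_j(Q_j')^{-1}\mathbf z.$$

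The least squared $Q_j$-distance needed to move $\langle\theta_j,\mathbf z\rangle$ from $q_j$ to $y_j$ is $(y_j-q_j)^2/s_j$, attained at $\tilde\theta_j$. Thus $(\tilde\theta_j)_j$ is the projection of $(\theta_j)_j$ onto the convex set of coefficients whose prediction at $S$ lies in $\mathcal Y$. That set contains the coefficients $(\theta_j^*)_j$ of any $\phi\in\Phi^{\rm poly}_\ell$. The projection therefore does not increase $\sum_j\|\theta_j-\theta_j^*\|_{Q_j}^2$.

With $u=\phi(S)$, expansion gives

$$\|\theta_j'-\theta_j^*\|^2_{Q_j'}=\|\tilde\theta_j-\theta_j^*\|^2_{Q_j}+2\eta m_j(y_j-u_j)+\eta^2m_j^2(y_j-u_j)^2+\eta^2m_j^2\mathbf z^\top(Q_j')^{-1}\mathbf z.$$

The third term is at most $\eta^2m_j(y_j+u_j)$. The fourth equals $1-\det Q_j/\det Q_j'$, which is at most $\log(\det Q_j'/\det Q_j)$. Since $\|\mathbf z\|^2\le p$, the arithmetic-geometric mean inequality bounds the sum of these logarithms over time by $p\log(1+p^3T)$.

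The initial potential is at most $n$ by Lemma 5.1(b). Summing over $t$ and $j$, with $\Gamma=n+np\log(1+p^3T)$, gives

$$(2-\eta)\sum_t\langle m_t,\phi(S_t)\rangle\le(2+\eta)\sum_t\langle m_t,y_t(S_t)\rangle+\Gamma/\eta.$$

This implies (5), because $\eta\le1$. □

## D Proof of Theorem 6.5

We use a standard martingale bound.

**Lemma D.1.** *Let $(X_t)$ be bounded and adapted to a filtration $(\mathcal F_t)$, with $\eta X_t\le1$. With probability at least $1-\delta$,*

$$\sum_tX_t\le\sum_t\mathbb E[X_t+\eta X_t^2\mid\mathcal F_{t-1}]+\frac{\log(1/\delta)}\eta.$$

*Proof.* For $x\le1$ we have $e^x\le1+x+x^2$. Hence $\exp\big(\eta\sum_t(X_t-\mathbb E[X_t+\eta X_t^2\mid\mathcal F_{t-1}])\big)$ has mean at most one. Apply Markov's inequality. □

*Proof of Theorem 6.5.* Write $y_t=y_t(S_t)$ and define

$$V_t=\alpha_\star\big(f_t(R_t)+\min\{1,\langle m_t,y_t\rangle\}\big)\in[0,2],\qquad W_t=f_t(S_t)\in[0,1].$$

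**Comparator side.** In rounds where the predictor receives $m_t$, bound $f_t(\phi(S_t))$ by (3). In the other rounds, use $f_t(\phi(S_t))\le1=\min\{1,\langle m_t,y_t\rangle\}$. Applying (5) to the pairs that the predictor received gives

$$\alpha_\star\sum_tf_t(\phi(S_t))\le(1+2\eta)\sum_tV_t+2\Gamma/\eta.\tag{12}$$

This holds on every sample path and for all $\phi\in\Phi$ at once.

**Learner side.** By (4), $\mathbb E_t[V_t-W_t]\le1/T$. Let $X_t=(1-2\eta)V_t-(1+2\eta)W_t$. Since $\eta\le1/6$, we have $\eta X_t\le1$ and $X_t^2\le2V_t+2W_t$. Thus $X_t+\eta X_t^2\le V_t-W_t$. By Lemma D.1, with probability at least $1-\delta$,

$$(1-2\eta)\sum_tV_t\le(1+2\eta)\sum_tW_t+1+\log(1/\delta)/\eta.\tag{13}$$

Multiply (12) by $(1-2\eta)/(1+2\eta)^2\in[1-6\eta,1]$ and apply (13). We obtain

$$\mathcal R^\Phi_{(1-\varepsilon)\alpha_\star}\le1+\frac{2\Gamma+\log(1/\delta)}{\eta}\le\frac{12\Lambda}\varepsilon.$$

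It follows that $\mathcal R^\Phi_{\alpha_\star}\le\varepsilon T+12\Lambda/\varepsilon$. If $T\ge12\Lambda$, the stated choice of $\varepsilon$ makes this $2\sqrt{12\Lambda T}\le7\sqrt{\Lambda T}$. Otherwise the trivial bound $T$ suffices.

The values of $\Gamma$ come from Lemmas 5.1, 6.3 and 6.4. A round takes at most $k^2T$ evaluations of the predictor and of Lemma 6.1, and only (2) queries $f_t$. □

## E Bandit Feedback

### E.1 A Common Template

In round $t$, without using $f_t$, the learner draws a context $C_t\in\mathcal X$ and puts $y_t=y_t(C_t)$. It also draws sets $B_t,R_t\in\mathcal X$ and, for each $j$, a set $R_t^j\subseteq R_t$ with $R_t^j+j\in\mathcal X$. Let $m_{tj}=f_t(j\mid R_t^j)$, so that (3) holds. Put

$$\mu_t=\mathbb E_t[f_t(R_t)+\langle m_t,y_t\rangle].$$

With probability $1-\gamma$, the learner plays $S_t=B_t$ and sets $\hat m_t=0$. Otherwise it draws a uniform item $j$ and a uniform sign $\sigma$. It plays $R_t^j+j$ if $\sigma=1$ and $R_t^j$ if $\sigma=-1$, and sets

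$$\hat m_t=\sigma\,\frac{2n}\gamma\,f_t(S_t)\,\mathbf e_j.$$

In either case, the water-filling predictor receives $(C_t,\hat m_t)$.

**Lemma E.1.** *Suppose that in every round $\alpha'\mu_t\le\mathbb E_tf_t(B_t)+1/T$, where $\alpha'\in(0,1]$. Suppose also that the conditional laws of $C_t$ and $S_t$ are within total variation distance $\xi$. Then, for a suitable $\eta$, with probability at least $1-\delta$,*

$$\mathcal R^\Phi_{(1-\gamma)\alpha'}\le\xi T+O(D),\qquad D=\sqrt{nk\Lambda T/\gamma}.$$

*Proof.* We may assume $T\ge nk\Lambda/\gamma$, since otherwise $D>T$. Take $\eta=\frac14\sqrt{\gamma\Lambda/(nkT)}\le\gamma/(4n)$ and $v=4nk/\gamma$. Then $\eta vT+\Lambda/\eta=O(D)$.

Condition on everything that precedes the exploration coin. The estimate $\hat m_t$ has mean $m_t$ and at most one nonzero coordinate. For $u\in\mathcal Y$, the variable $\langle\hat m_t,u\rangle$ has magnitude at most $1/(2\eta)$ and second moment at most $v$.

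Every $\phi\in\Phi$ has mass at least $e^{-\Gamma}$ under the product prior, so $|\Phi|\le e^\Gamma$. We apply Lemma D.1 in three steps. Each has total failure probability $\delta/3$, including a union bound over $\Phi$ where needed.

First, let $x_t=\eta\langle\hat m_t,\phi(C_t)\rangle$ and $X_t=-\eta^{-1}\log(1+x_t)$, with the conditioning just described. For $|x|\le1/2$ we have $-\log(1+x)\le-x+x^2$ and $|\log(1+x)|\le2|x|$. The conditional mean of $X_t+\eta X_t^2$ is therefore at most $-\langle m_t,\phi(C_t)\rangle+5\eta v$. So, for all $\phi$,

$$\sum_t\langle m_t,\phi(C_t)\rangle\le\frac1\eta\sum_t\log(1+x_t)+O(D)\le\sum_t\langle\hat m_t,y_t\rangle+O(D).$$

The second inequality is (11), since $\phi(C_t)$ is Boolean and $\hat m_t$ has at most one nonzero coordinate.

Second, take $X_t=f_t(R_t)+\langle\hat m_t,y_t\rangle$. It satisfies $\eta X_t\le1$, $\mathbb E_tX_t=\mu_t$ and $\mathbb E_tX_t^2\le2+2v$. Combining its bound with (3) and the previous display gives

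$$\sum_tf_t(\phi(C_t))\le\sum_t\mu_t+O(D).\tag{14}$$

Third, put $a=(1-\gamma)\alpha'$ and

$$X_t=a\big(f_t(\phi(S_t))-f_t(\phi(C_t))\big)-f_t(S_t).$$

Here $|X_t|\le2$. Since $\mathbb E_tf_t(S_t)\ge(1-\gamma)\mathbb E_tf_t(B_t)$, the hypotheses give $\mathbb E_tX_t\le\xi-a\mu_t+1/T$. Hence $\sum_tX_t\le\xi T-a\sum_t\mu_t+O(D)$ for all $\phi$. Adding $a$ times (14) proves the lemma. □

### E.2 Proof of Theorem 6.6

**General matroids.** Let $C_t=B_t$ be the final state of the exchange walk, and draw $R_t$ and $R_t^j$ as in Section 6.1. By Lemma 6.2, Lemma E.1 applies with $\alpha'=\alpha_\star$ and $\xi=\gamma$. Hence $\mathcal R^\Phi_{\alpha_\star}\le2\gamma T+O(D)$. Take $\gamma=(nk\Lambda/T)^{1/3}$. If this exceeds one, the claimed bound is trivial.

**Cardinality constraints.** Given a context $C$, make $k$ independent draws. Each returns item $j$ with probability $y_{tj}(C)/k$, and nothing with the remaining probability. Let $B^r$ be the set of items in the first $r$ draws.

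Put $\omega=1-1/k$ and $\alpha'=1-\omega^k$. Independently draw $r\in\{0,\dots,k-1\}$ with probability $\omega^{k-1-r}/(k\alpha')$, where $0^0=1$. Set $B_t=B^k$ and $R_t=R_t^j=B^r$.

For fixed $C$, write $G_r=\mathbb Ef_t(B^r)$. Given $r$, the mean of $f_t(R_t)+\langle m_t,y_t(C)\rangle$ is

$$G_r+k(G_{r+1}-G_r)=k(G_{r+1}-\omega G_r).$$

The average over $r$ telescopes to $G_k/\alpha'$. Thus $\alpha'\mu_t=\mathbb E_tf_t(B_t)$ for every law of the context.

The rule that takes a context to a played set, including exploration, is a Markov kernel on $\mathcal X$ that does not use $f_t$. Obtain $C_t$ by simulating it from $\emptyset$ for a uniform number of steps in $\{0,\dots,T-1\}$. The played set $S_t$ is one further step, so we may take $\xi=1/T$.

Finally, $\omega^k\le e^{-1-1/(2k)}\le e^{-1}-1/(9k)$. The choice $\gamma=1/(9k)$ therefore gives $(1-\gamma)\alpha'\ge\alpha_\star$ and $D=3k\sqrt{n\Lambda T}$. □

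## F Lower Bound: Constants and Permutations

*Proof of Theorem 7.1.* We begin with (a).

**Construction.** Set

$$\rho=\frac\alpha4,\qquad\tau=\max\left\{1,\left\lfloor\frac{\log n}{2\log(k/\rho)}\right\rfloor\right\},\qquad T_0=\lfloor n/4\rfloor\tau\le T.$$

All items start *active*. If $S_t$ contains an active item, the smallest such item *owns* round $t$. An item retires after it has owned $\tau$ rounds, so at most $n/4$ items retire during the first $T_0$ rounds.

In round $t\le T_0$, draw independent bits $b_{t1},\dots,b_{tn}$ with mean $\rho/k$. Let $f_t(S)=1$ if $S$ contains an item $j$ that is active at the start of the round and has $b_{tj}=1$. Let $f_t(S)=0$ otherwise. This is a coverage function. After round $T_0$, all rewards are zero.

Let $N$ count the owned rounds up to $T_0$. The learner's expected total reward is at most $\rho\,\mathbb EN$.

**Constant comparators.** A set with $a\le k$ active items has expected reward $1-(1-\rho/k)^a\ge\rho a/(2k)$. In every round, a uniformly random $k$-set has at least $3k/4$ active items on average. Hence

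$$\mathbb E\,\mathcal R^\Phi_\alpha\ge\tfrac38\alpha\rho T_0-\rho\,\mathbb EN.\tag{15}$$

**Permutation comparators.** The vector $b_t$ is independent of $S_t$ and of the past. We may therefore generate the same process as follows. Give each item $i$ a $\tau\times n$ table of independent bits with mean $\rho/k$. When $i$ owns a round, read $b_t$ from the next unused row of its table. In unowned rounds, use fresh bits.

Form a bipartite graph on two copies of $[n]$, joining $i$ to $j$ if column $j$ of table $i$ is all ones. Its edges are independent, each with probability

$$p_0=(\rho/k)^\tau\ge\min\{n^{-1/2},\rho/k\}.$$

Let $\nu=\alpha\rho/100$. For $C$ large enough, $\nu^2np_0\ge2$. Except with probability $4^ne^{-\nu^2n^2p_0}\le\nu$, there is then an edge between every two sets of size at least $\nu n$ on opposite sides.

On this event, let $A$ be the $\lceil n/2\rceil$ items that own the most rounds, and let $B$ be the items still active after round $T_0$. Since $|B|\ge|A|$, a maximal matching between $A$ and $B$ misses fewer than $\nu n$ items of $A$. Extend the matching to a permutation of $[n]$.

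This permutation earns one in every round owned by a matched item of $A$. Its total reward is thus at least $N/2-\nu n\tau$. Using $n\tau\le5T_0$ and allowing for the exceptional event, we get

$$\mathbb E\,\mathcal R^\Phi_\alpha\ge\alpha\big(\mathbb EN/2-6\nu T_0\big)-\rho\,\mathbb EN\ge\rho\,\mathbb EN-6\nu T_0.\tag{16}$$

Averaging (15) and (16) gives $\mathbb E\,\mathcal R^\Phi_\alpha\ge0.15\,\alpha\rho T_0$. Since $\tau\ge\log n/(4\log(k/\rho))$, part (a) follows.

**Partition matroids.** For (b), run the rank-one construction on the $k$ parts in succession, with rewards that depend only on the current part. This takes at most $n\log n$ rounds. A map that applies its own constant or permutation within each part belongs to $\Phi^{\rm bool}_1$. The regret is therefore at least the sum of the $k$ separate regrets. By (a), each has expectation at least $c\,(n/k)\log(n/k)$. □
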